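# Limits of Sample Average Stationary Points under Equilibrium Constraints: A Sharp Constraint Qualification and a Geometric Test for Tame Data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study cluster points of M(Mordukhovich)-stationary points of sample average approximations of a one-stage stochastic mathematical program with equilibrium constraints, without assuming a constraint qualification. For iid samples and integrably Lipschitz data with a continuously differentiable equilibrium mapping, the sampled multiplier cones have a deterministic graphical outer limit. This yields a necessary and sufficient condition for limits of feasible, approximately stationary points to be weakly stationary for every objective. The condition is strictly weaker than the absence of nonzero abnormal multipliers. Our main result computes the limit for tame (for instance, semialgebraic) constraints that are affine in finitely many random coefficients with finite variance and a spread-out law. If the objective has the same form, we obtain the exact almost sure outer and inner limits of the stationary sets, and the exact exponent of the rate at which the outer limit is approached on bounded sets. The main tool is a geometric test that decides whether the sample mean of such coefficients visits a tame set infinitely often.

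**Keywords** SMPEC · M-stationary point · Constraint qualification · Graphical convergence · Recurrence · Sample average approximation

**Mathematics Subject Classifications (2020)** 90C15 · 90C33 · 90C46 · 60G50 · 14P10

## 1 Introduction

Our subject is the stochastic mathematical program with equilibrium constraints (SMPEC)

$$
\min_{z=(x,y)}\ \mathbb E[f(z,\xi)]\quad\text{s.t.}\quad z\in C,\quad 0\in \mathbb E[F(z,\xi)]+\mathcal N_Y(y). \tag{1}
$$

Here $z\in\mathbb R^n\times\mathbb R^m=\mathbb R^q$, the sets $C\subset\mathbb R^q$ and $Y\subset\mathbb R^m$ are closed, $\xi$ is a random vector, and $\mathcal N_Y$ is the limiting normal cone. The function $f(\cdot,\xi)$ is locally Lipschitz and $F(\cdot,\xi):\mathbb R^q\to\mathbb R^m$ is continuously differentiable. The choice $Y=\mathbb R^m_+$ gives complementarity constraints, and $Y=\mathbb R^m$ gives equality constraints.

Write $\bar f,\bar F$ for the expectations, and $\hat f^N,\hat F^N$ for the averages over the first $N$ terms of an independent and identically distributed (iid) sample $\xi^1,\xi^2,\dots$. The sample average approximation (SAA) of the *true* problem (1) is

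$$
\min_z\ \hat f^N(z)\quad\text{s.t.}\quad z\in C,\quad 0\in \hat F^N(z)+\mathcal N_Y(y). \tag{2}
$$

Xu and Ye [22, Theorem 4.8] showed that, with probability one (w.p.1), a cluster point of stationary points of (2) is weakly stationary for (1). They require the no nonzero abnormal multiplier constraint qualification (NNAMCQ) at that point, and a Lipschitz Jacobian $\nabla F$.

Much of the related work concerns the nonsmooth objective. Laws of large numbers for bounded set-valued mappings are given in [19, 15] and, for general perturbations of the measure, in [11]. Rates for weakly convex functions are given in [3, 18]. Tian and Royset showed that weak stationarity cannot in general be replaced by stationarity [20], but can be under separability or definability conditions [21]. These results do not control the unbounded multipliers of a degenerate sampled constraint.

One response to difficult sampled constraints is to change the problem, by penalization [13] or relaxation [12]. In deterministic optimization, unbounded multipliers are handled by the cone-continuity property of Andreani et al. [1] and its extension, AM-regularity [14]. These conditions are the model for ours, but we shall see that they are neither necessary nor sufficient for (2).

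We leave (2) unchanged and ask where its stationary points go when NNAMCQ is dropped. Our contributions are as follows.

- For integrably Lipschitz data, we identify a *sampling constraint qualification* (SCQ) that is strictly weaker than NNAMCQ and gives the conclusion of [22, Theorem 4.8(ii)], with no Lipschitz condition on $\nabla F$. It is necessary if that conclusion is to hold for all objectives and for approximately stationary points. It is also necessary for exactly stationary points when the multiplier cone is closed, as it is for polyhedral $C$ and $Y$ (Theorem 4.1).
- We prove that the sample mean of a centered, square-integrable, spread-out vector in $\mathbb R^p$ visits a tame set infinitely often if and only if a certain tangent cone of the set, defined through volumes, has codimension at most two (Propositions 4.5 and 4.6).
- For tame constraints that are affine in such a vector, this test turns SCQ into a deterministic geometric condition. If the objective has the same form, it gives the exact outer and inner limits of the SAA stationary sets and an exact rate exponent, with no constraint qualification (Theorem 4.7).

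The test is in the spirit of the results of Dvoretzky and Erdős [5] and Itô and McKean [8] on lattice walks, from which the role of codimension two is familiar. Its proof combines the classical occupation-time and second-moment methods with tame geometry. Kaiser and Ruppert [9] related the probability that Brownian motion lies in a subanalytic set at a single small time to the ordinary tangent cone. To our knowledge, the test and its consequences for (2) are new. We do not obtain an explicit formula for infinite-dimensional or discrete noise.

Section 2 collects tools, and Section 3 introduces the optimality conditions and SCQ. Section 4 contains the convergence results. Section 5 treats complementarity constraints and gives examples.

## 2 Preliminaries

We write $\mathcal B$ for the closed unit ball, $B(u,\epsilon)$ for an open ball, and $\operatorname{vol}$ for Lebesgue measure. The deviation of $A$ from $A'$ is $\mathbb D(A,A')=\sup_{u\in A}d(u,A')$, with $d(u,\emptyset)=\infty$ and $\mathbb D(\emptyset,A')=0$. Outer and inner limits of sets are in the Painlevé–Kuratowski sense. A *rational ball* is an open ball with rational center and radius. The symbols $\lesssim$ and $\gtrsim$ hide positive constants.

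### 2.1 Variational Analysis

We denote the limiting and Clarke subdifferentials with respect to $z$ by $\partial$ and $\partial^c$. The coderivative of $\mathcal N_Y$ is

$$
D^*\mathcal N_Y(y,v)(\eta)=\{\zeta:(\zeta,-\eta)\in\mathcal N_{\operatorname{gph}\mathcal N_Y}(y,v)\}.
$$

Normal cones are empty outside the set. The normal cone mapping of a closed set has a closed graph [17, Proposition 6.6].

### 2.2 Tame Sets

Fix a polynomially bounded o-minimal structure on the real field, and call its sets and mappings *tame*. The semialgebraic sets form one such structure and the globally subanalytic sets another. We use the following facts; see [4, Section 4] for (T1) and (T2), and [23, Chapter 5] for (T3).

**(T1)** Sets defined from tame sets by first-order formulas are tame. Tame sets are Borel, and the members of a tame family have boundedly many connected components. The dimension of a nonempty tame set equals its Hausdorff dimension and the dimension of its closure. It is at least $j$ if and only if some coordinate projection of the set to $\mathbb R^j$ has nonempty interior. We put $\dim\emptyset=-\infty$.

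**(T2)** For a tame real function $\varphi(s,r)$, $0<r<1$, there is a finite set of exponents with the following property. For each $s$, either $\varphi(s,r)=0$ for all small $r$, or $r^{-a}\varphi(s,r)$ has a finite nonzero limit as $r\downarrow0$ for one of these exponents $a$.

**(T3)** The $\epsilon$-neighborhood of a bounded tame subset of $\mathbb R^p$ of dimension at most $j$ has volume $O(\epsilon^{p-j})$ as $\epsilon\downarrow0$.

Volume need not be a tame function of parameters, because logarithms appear [2]. We therefore use a substitute. For a bounded tame $A\subset\mathbb R$, let $w(A)$ be its length. For a bounded tame $A\subset\mathbb R\times\mathbb R^{j-1}$ with slices $A_s$, put

$$
w(A)=\sup_{t>0}\ t\cdot\operatorname{length}\{s:w(A_s)>t\}.
$$

**Lemma 2.1** *On a tame family of bounded sets, $w$ is a tame function of the parameter. For $0<\gamma<1$ and tame $A\subset[-R,R]^j$,*

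$$
w(A)\le\operatorname{vol}A\le c_{j,\gamma}R^{j(1-\gamma)}w(A)^\gamma. \tag{3}
$$

### 2.3 Sums of Independent Vectors

A random vector $\theta\in\mathbb R^p$ is *spread out* if some convolution power of its law has a nonzero absolutely continuous part. For iid copies $\theta^k$ of $\theta$, put

$$
S_N=\theta^1+\dots+\theta^N,\qquad U_N=S_N/\sqrt N,\qquad \bar\theta_N=S_N/N.
$$

**Lemma 2.2** *Let $\theta$ be centered, square integrable and spread out. The following estimates hold with constants independent of $h$ and $N$.*

(i) *There is $c>0$ such that, for $1\le k\le p$, $N\ge1$ and Borel $h:\mathbb R^{p-k}\times\mathbb R^k\to[0,1]$,*

$$
\mathbb E[h(S_N)]\lesssim N^{-k/2}\sup_s\int h(s,t)\,dt+e^{-cN}.
$$

(ii) *For each bounded set $O$ and all large $N$, every Borel $h\ge0$ vanishing outside $O$ satisfies $\mathbb E[h(U_N)]\gtrsim\int h$.*

Both lemmas are proved in the Appendix.

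## 3 Optimality Conditions

### 3.1 First Order Conditions of the True Problem

The next assumption is in force throughout.

**Assumption 3.1** *For each $z$, $f(z,\xi)$ and $F(z,\xi)$ are measurable in $\xi$ and integrable. For each $\xi$, $F(\cdot,\xi)$ is continuously differentiable. On each ball, the Lipschitz constants of $f(\cdot,\xi)$ and $F(\cdot,\xi)$ are bounded by an integrable function of $\xi$.*

Give $C^1=C^1(\mathbb R^q;\mathbb R^m)$ the topology of locally uniform convergence of mappings and their Jacobians. For $G\in C^1$, define

$$
\begin{aligned}
\Lambda_G(z)&=\{(\eta,\zeta,a):\zeta\in D^*\mathcal N_Y(y,-G(z))(\eta),\ a\in\mathcal N_C(z)\},\\
L_G(z)(\eta,\zeta,a)&=\nabla G(z)^T\eta+(0_n,\zeta)+a,\\
\mathcal M_G(z)&=L_G(z)\Lambda_G(z).
\end{aligned}
$$

The *multiplier cone* $\mathcal M_G(z)$ is nonempty exactly when $z\in C$ and $0\in G(z)+\mathcal N_Y(y)$. By Section 2.1,

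$$
\{(G,z,\lambda):\lambda\in\Lambda_G(z)\}\text{ is closed, and }(G,z,\lambda)\mapsto L_G(z)\lambda\text{ is continuous.} \tag{4}
$$

Put $\mathcal M=\mathcal M_{\bar F}$. A point $z$ is *M-stationary* for (1) if $0\in\partial\bar f(z)+\mathcal M(z)$. It is *weakly stationary* if

$$
0\in\mathbb E[\partial^cf(z,\xi)]+\mathcal M(z), \tag{5}
$$

where the expectation is Aumann's integral. This is condition (10) of [22].

**Definition 3.2** An *abnormal multiplier* at a feasible point $z$ is a triple $\lambda\in\Lambda_{\bar F}(z)$ with $L_{\bar F}(z)\lambda=0$. NNAMCQ holds at $z$ if $\lambda=0$ is the only one.

*Remark 3.3* Definition 3.2 of [22] literally asks only that the component $\eta$ vanish. The two forms agree when $C=X\times\mathbb R^m$. For general $C$, the convergence theorem of [22] needs the form above.

To see this, take $n=m=1$, $Y=\mathbb R_+$, $F\equiv1$ and $f=x$, and let $C$ be the graph of the $C^1$ function $x^3\sin(1/x)$. Every multiplier has $\eta=0$. The cone $\mathcal M$ equals $\mathbb R^2$ at the points $(1/(k\pi),0)$, but equals $\{0\}\times\mathbb R$ at the origin. Thus stationary points converge to a nonstationary one. For polyhedral $C$ and $Y$, the weaker form is covered by Proposition 5.1.

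### 3.2 First Order Conditions of the SAA Problem

Put $\mathcal M^N=\mathcal M_{\hat F^N}$ and $\mathcal A^N(z)=\frac1N\sum_{k=1}^N\partial f(z,\xi^k)$. Call $z$ *$\epsilon$-stationary* for (2) if

$$
(\mathcal A^N(z)+\mathcal M^N(z))\cap\epsilon\mathcal B\ne\emptyset.
$$

Such a point is feasible for (2). The case $\epsilon=0$ is condition (17) of [22]. By the sum rule, it includes the *M-stationary points* of (2), defined by $0\in\partial\hat f^N(z)+\mathcal M^N(z)$.

For a given sample path, $z^*$ is an *SAA cluster point* if $z_j\to z^*$, where $z_j$ is $\epsilon_j$-stationary for sample size $N_j$, $N_j\to\infty$ and $\epsilon_j\to0$. It is *exact* if one can take $\epsilon_j=0$.

The next lemma is known (see [19, 15]); we include the short proof.

**Lemma 3.4** *W.p.1, $\hat F^N\to\bar F$ in $C^1$ and the following holds. Whenever $N_j\to\infty$, $z_j\to z$ and $s_j\in\mathcal A^{N_j}(z_j)$, the sequence $\{s_j\}$ is bounded and its cluster points lie in $\mathbb E[\partial^cf(z,\xi)]$.*

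*Proof* The first claim is the classical uniform law of large numbers for $F$ and $\nabla F$. For a rational ball $O$ and a rational vector $u$, let

$$
\psi_{O,u}(\xi)=\sup\{t^{-1}(f(z'+tu,\xi)-f(z',\xi)):t>0,\ z',z'+tu\in O\}.
$$

These countably many functions are measurable and integrable, so w.p.1 they all obey the strong law. If $z\in O$, then $\limsup_j s_j^Tu\le\mathbb E[\psi_{O,u}]$, which gives boundedness. As $O$ shrinks to $z$, the right side tends to the expected Clarke directional derivative at $z$ in direction $u$. This is the support function of the compact convex set $\mathbb E[\partial^cf(z,\xi)]$. □

**Proposition 3.5** *There is a deterministic mapping $\mathcal M^\infty$ such that, w.p.1,*

$$
\limsup_N\operatorname{gph}\mathcal M^N=\operatorname{gph}\mathcal M^\infty. \tag{6}
$$

*Proof* We use the usual zero–one argument for cluster sets; cf. [10]. Let $O\subset\mathbb R^{2q}$ be a rational ball. For compact $O'\subset O$ and $j\in\mathbb N$, consider the mappings $G$ for which there are $z$ and $\lambda\in\Lambda_G(z)\cap j\mathcal B$ with $(z,L_G(z)\lambda)\in O'$. They form a closed set by (4). Hence $\{G:O\cap\operatorname{gph}\mathcal M_G\ne\emptyset\}$ is Borel.

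The Borel $\sigma$-field of $C^1$ is generated by point evaluations, so $\hat F^N$ is a random element of $C^1$. The event that $O$ meets $\operatorname{gph}\mathcal M^N$ infinitely often is invariant under finite permutations of the sample. By the Hewitt–Savage law, it has probability zero or one. Let $\operatorname{gph}\mathcal M^\infty$ be the complement of the union of those $O$ for which the probability is zero. □

**Definition 3.6** The *sampling constraint qualification* (SCQ) holds at a feasible point $z^*$ of (1) if $\mathcal M^\infty(z^*)\subset\mathcal M(z^*)$.

*Remark 3.7* In our notation, the deterministic condition of the type studied in [1, 14] is

$$
\limsup_{z\to z^*,\ v\to0}\mathcal M_{\bar F+v}(z)\subset\mathcal M(z^*),\qquad v\in\mathbb R^m. \tag{7}
$$

Unlike (7), SCQ involves the noise, and this is unavoidable. Suppose $\lambda=(\eta,\zeta,a)$ is abnormal at $z^*$ with $\|\eta\|=1$, and let $g\notin\mathcal M(z^*)$. Take

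$$
F(z,\xi)=\bar F(z)+\xi\,g^T(z-z^*)\,\eta
$$

with $\xi$ standard normal. Then $L_{\hat F^N}(z^*)\lambda=(\frac1N\sum_k\xi^k)g$. Hence $g\in\mathcal M^N(z^*)$ infinitely often, and SCQ fails. This applies, for example, to $\bar F\equiv0$, $Y=\mathbb R^m$, $C=\mathbb R^q$, where (7) holds.

## 4 Convergence Analysis

We begin with what can be said under Assumption 3.1 alone.

**Theorem 4.1** *Let Assumption 3.1 hold.*

(i) *W.p.1, every SAA cluster point $z^*$ is feasible for (1) and satisfies*

$$
0\in\mathbb E[\partial^cf(z^*,\xi)]+\mathcal M^\infty(z^*). \tag{8}
$$

*If $f(\cdot,\xi)$ is continuously differentiable, then w.p.1 every solution of (8) is an SAA cluster point.*

(ii) *W.p.1, every SAA cluster point at which SCQ holds is weakly stationary. NNAMCQ implies SCQ.*

(iii) *If SCQ fails at $z^*$, there is a deterministic linear objective for which $z^*$ is w.p.1 an SAA cluster point but is not weakly stationary. If, in addition, $\mathcal M(z^*)$ is closed, there is a deterministic Lipschitz objective for which $z^*$ is w.p.1 an exact SAA cluster point but is not weakly stationary.*

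*Proof* Fix a sample path on which Lemma 3.4 and (6) hold.

Part (i). Feasibility follows from (4) with $\lambda=0$. Choose $s_j\in\mathcal A^{N_j}(z_j)$ and $g_j\in\mathcal M^{N_j}(z_j)$ with $s_j+g_j\to0$. Along a subsequence, $s_j\to s\in\mathbb E[\partial^cf(z^*,\xi)]$. Then $-s\in\mathcal M^\infty(z^*)$ by (6).

Conversely, let $f$ be smooth and let (8) hold. By (6), there are $N_j\to\infty$ and $(z_j,g_j)\in\operatorname{gph}\mathcal M^{N_j}$ converging to $(z^*,-\nabla\bar f(z^*))$. Lemma 3.4 gives $\nabla\hat f^{N_j}(z_j)+g_j\to0$.

Part (ii). The first claim follows from (8). For the second, let $g\in\mathcal M^\infty(z^*)$. Then $g=\lim_jL_{\hat F^{N_j}}(z_j)\lambda_j$ with $z_j\to z^*$ and $\lambda_j\in\Lambda_{\hat F^{N_j}}(z_j)$. If $\|\lambda_j\|\to\infty$ along a subsequence, a cluster point of $\lambda_j/\|\lambda_j\|$ is a nonzero abnormal multiplier by (4). Under NNAMCQ, $\{\lambda_j\}$ is therefore bounded, and (4) gives $g\in\mathcal M(z^*)$.

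Part (iii). Let $g\in\mathcal M^\infty(z^*)\setminus\mathcal M(z^*)$. For the first claim, apply part (i) to $f(z)=-g^Tz$.

If $\mathcal M(z^*)$ is closed, choose $\epsilon>0$ such that $Q=g+[-\epsilon,\epsilon]^q$ misses it. We use Rockafellar's example [16]. Let $E\subset\mathbb R$ be a measurable set such that both $E$ and its complement have positive measure in every interval, and put $\chi(t)=\int_0^t(2\cdot\mathbf 1_E-1)$. For $|c|<1$, the function $\chi(t)-ct$ has a negative derivative on a dense set and a positive derivative on a dense set. Its local minimizers are therefore dense.

It follows that $f(z)=-g^Tz+\epsilon\sum_i\chi(z_i)$ has $\partial f\equiv\partial^cf\equiv-Q$. So (5) fails at $z^*$. On the other hand, if $(z_j,g_j)\in\operatorname{gph}\mathcal M^{N_j}$ converges to $(z^*,g)$, then $g_j\in Q$ for large $j$, and $z_j$ is $0$-stationary. □

The harder task is to compute $\mathcal M^\infty$. We do so under the following assumption, which places no restriction on $f$.

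**Assumption 4.2** *The sets $C$ and $Y$ are tame, and $F(z,\xi)=F_{\theta(\xi)}(z)$, where*

$$
F_\theta=\bar F+\sum_{i=1}^p\theta_iF_i
$$

*with tame $\bar F,F_i\in C^1$ and $p\ge1$. The vector $\theta(\xi)$ is centered, square integrable and spread out.*

*Remark 4.3* Let $C,Y$ be semialgebraic, and let $\xi$ have a density on a connected open set. Let $F$ be a polynomial in $z$ whose coefficients are square-integrable analytic functions of $\xi$, not all constant. Then Assumption 4.2 holds.

Indeed, take for $\theta_1,\dots,\theta_p$ a basis of the span of the centered coefficients. No nontrivial combination of them is constant, so the columns of the Jacobians $\nabla\theta(\xi)$ together span $\mathbb R^p$. The analytic mapping $(\xi^1,\dots,\xi^p)\mapsto\sum_k\theta(\xi^k)$ thus has rank $p$ somewhere, and hence almost everywhere. So $S_p$ has a density.

Under Assumption 4.2 we have $\hat F^N=F_{\bar\theta_N}$. We must therefore decide which tame sets $\bar\theta_N$ visits infinitely often.

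**Definition 4.4** For a tame set $K\subset\mathbb R^p$, let

$$
T(K)=\Big\{u:\ \limsup_{r\downarrow0}r^{-2}\operatorname{vol}\big(r^{-1}K\cap B(u,\epsilon)\big)>0\ \text{ for all }\epsilon>0\Big\}.
$$

We call $K$ *thick* if $\dim T(K)\ge p-2$, and *thin* otherwise.

The set $T(K)$ is a closed cone, possibly empty, and it increases with $K$. By (T2) and (3) with $\gamma$ close to 1, a uniformly bounded tame family $A_r$ satisfies $\operatorname{vol}A_r=o(r^2)$ if and only if $w(A_r)=o(r^2)$. Thus $w$ may replace $\operatorname{vol}$ in the definition. By (T1), if $K$ ranges over a tame family, then so does $T(K)$, and thickness is a tame condition on the parameter.

A finite covering argument gives

$$
\operatorname{vol}(r^{-1}K\cap Q)=o(r^2)\quad\text{for every compact }Q\text{ disjoint from }T(K). \tag{9}
$$

Moreover, $T(K)\ne\{0\}$. For if $T(K)\subset\{0\}$, then (9) shows that $\{v\in K:r/2\le\|v\|\le r\}$ has volume $o(r^{p+2})$. Summing over dyadic shells gives $0\notin T(K)$.

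**Proposition 4.5** (Thick sets are recurrent) *Let $\theta$ be centered, square integrable and spread out, and let $K$ be tame and thick. There is $c>0$ such that, w.p.1, infinitely many $N$ satisfy both $\bar\theta_N\in K$ and $\|\bar\theta_N\|\ge cN^{-1/2}$.*

*Proof* By the Hewitt–Savage law, it suffices to obtain positive probability. If $p=1$, then $K$ contains an open interval with endpoint $0$, and the central limit theorem gives the claim. Let $p\ge2$, where $\mathbb R^0$ is understood as a point of measure one.

Step 1. We find many planar slices of area at least of order $r^2$. Since $T(K)\neq\{0\}$, there is an open coordinate cube $O$ with $0\notin\operatorname{cl}O$ and $\dim(T(K)\cap O)\ge p-2$. After permuting coordinates, write $O=O'\times O''\subset\mathbb R^{p-2}\times\mathbb R^2$, where the projection of $T(K)\cap O$ to $\mathbb R^{p-2}$ contains an open ball $D$. Put

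$$
A_{r,s}=\{t\in O'':r(s,t)\in K\}.
$$

By (T2), $D$ is the union of the countably many tame sets

$$
\begin{aligned}
D_j^+&=\{s\in D:w(A_{r,s})\ge r^2/j\text{ for all }0<r<1/j\},\\
D_j^-&=\{s\in D:w(A_{r,s})\le r^{2+1/j}\text{ for all }0<r<1/j\}.
\end{aligned}
$$

One of them has positive measure and so contains an open ball $D'$. If $D'\subset D_j^-$, then (3) and Fubini's theorem give

$$
\operatorname{vol}\big(r^{-1}K\cap(D'\times O'')\big)=o(r^2).
$$

This is impossible, since the open set $D'\times O''$ meets $T(K)$. Hence $D'\subset D_j^+$ for some $j$, and

$$
\operatorname{vol}A_{r,s}\ge r^2/j\qquad(s\in D',\ 0<r<1/j). \tag{10}
$$

Step 2. We count weighted visits. For $N>j^2$ and $r=N^{-1/2}$, define

$$
h_N(s,t)=\frac{1}{jN\operatorname{vol}A_{r,s}}\quad\text{if }s\in D',\ t\in A_{r,s},
$$

and $h_N=0$ elsewhere. By (10), $0\le h_N\le1$. Also $\int h_N(s,t)\,dt=1/(jN)$ for $s\in D'$.

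Put $Z_N=h_N(U_N)$. If $Z_N>0$, then $\bar\theta_N\in K$ and $\|U_N\|\ge d(0,O)>0$. Lemma 2.2(ii) gives $\mathbb E[Z_N]\gtrsim1/N$ for large $N$.

For every $v_0$, the function $v\mapsto h_N((v_0+v)/\sqrt N)$ has integral at most $1/j$ over each slice $\{s\}\times\mathbb R^2$. Lemma 2.2(i) with $k=2$ therefore gives

$$
\mathbb E[Z_N]\lesssim\frac1N,\qquad
\mathbb E[Z_{N'}\mid\theta^1,\dots,\theta^N]\lesssim\frac1{N'-N}\quad(N'>N).
$$

Consequently $\Sigma_M=\sum_{j^2<N\le M}Z_N$ satisfies $\mathbb E[\Sigma_M]\gtrsim\log M$ for large $M$, and

$$
\mathbb E[\Sigma_M^2]\lesssim\log M+\sum_{N<N'\le M}\frac1{N(N'-N)}\lesssim(\log M)^2.
$$

By the Paley–Zygmund inequality, $P(\Sigma_M\ge\frac12\mathbb E[\Sigma_M])$ is bounded away from zero for large $M$. Thus $\sum_NZ_N=\infty$ with positive probability. □

We prove the converse in a quantitative form, which will give the rate of convergence.

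**Proposition 4.6** (Thin sets are transient) *Let $\theta$ be centered, square integrable and spread out. Let $K_\epsilon$, $0<\epsilon\le1$, be a tame family of thin sets that increase as $\epsilon\downarrow0$. There is $\alpha>0$ such that, w.p.1, $\bar\theta_N\notin K_{N^{-\alpha}}$ for all large $N$. In particular, a thin set is w.p.1 visited only finitely often.*

*Proof* Let $T=\operatorname{cl}\bigcup_\epsilon T(K_\epsilon)$. The union is tame and may be taken over $\epsilon=1/j$, $j\in\mathbb N$. By (T1), $T$ is a tame closed cone with $\dim T\le p-3$. By the law of the iterated logarithm, w.p.1

$$
\|U_N\|\le\log N\quad\text{for all large }N. \tag{11}
$$

Step 1. We exclude visits away from $T$. Put

$$
A_{\epsilon,r}=\{u\in r^{-1}K_\epsilon:\|u\|\le1/\epsilon,\ d(u,T)\ge\epsilon\}.
$$

By (9) and (3), $w(A_{\epsilon,r})=o(r^2)$ for each $\epsilon$. Since (T2) allows only finitely many exponents, there is a rational $\delta>0$, independent of $\epsilon$, such that

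$$
r_0(\epsilon):=\sup\{\rho\le1:w(A_{\epsilon,r})\le r^{2+2\delta}\text{ for all }0<r<\rho\}>0.
$$

The function $r_0$ is tame. By (T2), there is an integer $b\ge2$ with $r_0(\epsilon)>\epsilon^b$ for small $\epsilon$.

Set $\alpha=1/(2b)$, $\epsilon=N^{-\alpha}$ and $r=N^{-1/2}=\epsilon^b$. For large $N$, (3) with $R=1/r$ and $\gamma$ close to 1 gives

$$
\operatorname{vol}A_{\epsilon,r}\lesssim r^{(2+2\delta)\gamma-p(1-\gamma)}\le r^{2+\delta}.
$$

Lemma 2.2(i) with $k=p$ now gives $P(U_N\in A_{\epsilon,r})\lesssim N^{-1-\delta/2}$. By the Borel–Cantelli lemma and (11), w.p.1 and for all large $N$, the relation $\bar\theta_N\in K_{N^{-\alpha}}$ implies

$$
d(S_N,T)\le N^{1/2-\alpha}\quad\text{and}\quad\|S_N\|\le\sqrt N\log N. \tag{12}
$$

Step 2. We show that w.p.1 (12) holds only finitely often. We may assume $T\ne\emptyset$, so that $p\ge3$. For a large integer $M$, put

$$
\ell=(2M)^{1/2-\alpha},\qquad R=2\sqrt{2M}\log(2M),\qquad\sigma^2=\mathbb E\|\theta\|^2.
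$$

Let $V$ be the closed $(1+2\sigma)\ell$-neighborhood of $T\cap R\mathcal B=R(T\cap\mathcal B)$. By (T3) and scaling, $\operatorname{vol}V\lesssim R^{p-3}\ell^3$.

Let $\tau$ be the first $N\in[M,2M]$ satisfying (12), with $\tau=\infty$ if there is none. If $\tau<\infty$, then $d(S_\tau,T\cap R\mathcal B)\le\ell$. For each integer $0\le i\le\ell^2$, Chebyshev's inequality gives $P(\|S_i\|\le2\sigma\ell)\ge3/4$. Since $\ell^2\le2M$, the strong Markov property and Lemma 2.2(i) yield

$$
\tfrac34\ell^2P(\tau<\infty)\le\sum_{N=M}^{4M}P(S_N\in V)\lesssim M\big(M^{-p/2}R^{p-3}\ell^3+e^{-cM}\big).
$$

Hence $P(\tau<\infty)\lesssim M^{-\alpha}(\log M)^{p-3}$. This bound is summable over $M=2^j$, and the Borel–Cantelli lemma completes the proof. □

For a tame mapping $\Phi:\mathbb R^p\rightrightarrows\mathbb R^k$, define the tame sets

$$
\begin{aligned}
\Phi^+&=\{v:\{\theta:d(v,\Phi(\theta))<\epsilon\}\text{ is thick for every }\epsilon>0\},\\
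\Phi^-&=\{v:\{\theta:d(v,\Phi(\theta))\ge\epsilon\}\text{ is thin for every }\epsilon>0\}.
\end{aligned}
$$

No probability enters these definitions. They provide the limits in our main result.

**Theorem 4.7** *Let Assumptions 3.1 and 4.2 hold.*

(i) *We have $g\in\mathcal M^\infty(z^*)$ if and only if*

$$
K(z^*,g,\epsilon)=\{\theta:d((z^*,g),\operatorname{gph}\mathcal M_{F_\theta})<\epsilon\}
$$

*is thick for every $\epsilon>0$. Hence SCQ holds at a feasible point $z^*$ if and only if, for each $g\notin\mathcal M(z^*)$, the set $K(z^*,g,\epsilon)$ is thin for some $\epsilon>0$.*

(ii) *Suppose also that $f(z,\xi)=f_{\theta(\xi)}(z)$, where $f_\theta=\bar f+\sum_i\theta_if_i$ with $\bar f,f_i$ tame and locally Lipschitz. Put*

$$
\mathcal S(\theta)=\{z:0\in\partial f_\theta(z)+\mathcal M_{F_\theta}(z)\},
$$

*so that $\mathcal S(\bar\theta_N)$ is the set of M-stationary points of (2). Then, w.p.1,*

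$$
\limsup_N\mathcal S(\bar\theta_N)=\mathcal S^+,\qquad\liminf_N\mathcal S(\bar\theta_N)=\mathcal S^-.
$$

(iii) *In the setting of (ii), let $W$ be a closed ball and put $\Delta(\theta)=\min\{1,\mathbb D(\mathcal S(\theta)\cap W,\mathcal S^+)\}$. Let $\beta^*$ be the supremum of the rational $\beta\ge0$ for which*

$$
E_\beta=\{\theta:0<\|\theta\|<1,\ \Delta(\theta)>\|\theta\|^\beta\}
$$

*is thin. Then $\beta^*\in(0,\infty]$ and, with $\log0=-\infty$,*

$$
\limsup_N\frac{\log\Delta(\bar\theta_N)}{\log N}=-\frac{\beta^*}{2}\qquad\text{w.p.1.} \tag{13}
$$

*For given $C$, $Y$, $F_\theta$ and $f_\theta$, the objects $\mathcal M^\infty$, $\mathcal S^\pm$ and $\beta^*$ are thus the same for all centered, square-integrable, spread-out laws of $\theta$.*

*Proof* Parts (i) and (ii). Let $\Phi$ be any tame mapping. For a rational ball $O$, put $K_O=\{\theta:\Phi(\theta)\cap O\ne\emptyset\}$. By Propositions 4.5 and 4.6, outside a single null set, each $K_O$ and each complement $\mathbb R^p\setminus K_O$ is visited infinitely often if and only if it is thick.

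A point $v$ lies in $\limsup_N\Phi(\bar\theta_N)$ exactly when $K_O$ is visited infinitely often for every $O\ni v$. It lies in the inner limit exactly when $\mathbb R^p\setminus K_O$ is visited finitely often for every $O\ni v$. Since thickness is monotone, the rational balls containing $v$ may be replaced by the balls $B(v,\epsilon)$. Thus the two limits are $\Phi^+$ and $\Phi^-$ w.p.1.

Normal cones, coderivatives and subdifferentials are defined by first-order formulas. By (T1), the mappings $\theta\mapsto\operatorname{gph}\mathcal M_{F_\theta}$ and $\mathcal S$ are tame. Applying the preceding argument to them proves (i) and (ii).

Part (iii). Denote the left side of (13) by $\varrho$. The set $\{0\}$ is thin, so w.p.1 $0<\|\bar\theta_N\|<1$ for large $N$. If $E_\beta$ is thin, then Proposition 4.6 and (11) give

$$
\Delta(\bar\theta_N)\le(N^{-1/2}\log N)^\beta
$$

for large $N$, and so $\varrho\le-\beta/2$. If $E_\beta$ is thick, then Proposition 4.5 gives $\Delta(\bar\theta_N)>(cN^{-1/2})^\beta$ infinitely often, and so $\varrho\ge-\beta/2$. The sets $E_\beta$ increase with $\beta$, and $E_0=\emptyset$. This proves (13).

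It remains to show that $\beta^*>0$. By (ii) and compactness of $W$, $\Delta(\bar\theta_N)\to0$ w.p.1. Proposition 4.5 then shows that every set $K_\epsilon=\{\theta:\Delta(\theta)\ge\epsilon\}$ is thin. By Proposition 4.6, $\varrho\le-\alpha<0$. □

*Remark 4.8* Suppose that w.p.1 the Lipschitz constant of $\hat f^N-\bar f$ on each ball tends to zero. This is automatic in Theorem 4.7(ii), and general sufficient conditions are given in [21, Theorem 3.6]. The sum rule then gives $\partial\hat f^N(z)\subset\partial\bar f(z)+o(1)\mathcal B$, locally uniformly in $z$. The proof of Theorem 4.1 now shows that a cluster point of M-stationary points of (2) at which SCQ holds is M-stationary, rather than only weakly stationary.

*Remark 4.9* The spread-out condition cannot simply be deleted from Proposition 4.6. The mean of symmetric $\pm1$ variables visits the thin set $\{0\}$ infinitely often.

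## 5 Complementarity Case

Let $C$ and $Y$ now be convex polyhedra. This covers complementarity and mixed complementarity constraints. The set $\operatorname{gph}\mathcal N_Y$ is a finite union of convex polyhedra. The limiting normal cone to such a set at a point is a finite union of polyhedral cones, and it contains the normal cones at all nearby points; see [7]. In particular, $\mathcal M(z^*)$ is closed. By Theorem 4.1, SCQ is therefore necessary and sufficient for consistency over all objectives even if only exact SAA cluster points are considered.

The following sufficient condition does not need Assumption 4.2. Its proof adapts the standard Carathéodory reduction of multipliers.

**Proposition 5.1** *Let $C,Y$ be convex polyhedra and let $z^*$ be feasible for (1). Suppose there is a neighborhood $U$ of $z^*$ such that, for almost every $\xi$,*

$$
\nabla F(z,\xi)^T\eta=\nabla\bar F(z^*)^T\eta
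$$

*for all $z\in U$ and all abnormal multipliers $(\eta,\zeta,a)$ at $z^*$. Then SCQ holds at $z^*$.*

*Proof* Let $g\in\mathcal M^\infty(z^*)$. On a typical sample path, choose $(z_j,g_j)\in\operatorname{gph}\mathcal M^{N_j}$ converging to $(z^*,g)$. Put $L_j=L_{\hat F^{N_j}}(z_j)$ and $L=L_{\bar F}(z^*)$, so that $L_j\to L$.

For large $j$, $\Lambda_{\hat F^{N_j}}(z_j)\subset\Lambda_{\bar F}(z^*)$. Along a subsequence, therefore, $g_j\in L_j\Gamma$ for one polyhedral cone $\Gamma\subset\Lambda_{\bar F}(z^*)$, with generators $\lambda^1,\dots,\lambda^s$. By Carathéodory's theorem, along a further subsequence,

$$
g_j=\sum_{i\in I}t_{ji}L_j\lambda^i,\qquad t_{ji}\ge0,
$$

where $I$ is fixed and the vectors $L_j\lambda^i$, $i\in I$, are linearly independent.

If the coefficients are unbounded, normalization gives a nonzero $t\ge0$ such that $\lambda=\sum_{i\in I}t_i\lambda^i$ is abnormal. The hypothesis gives $L_j\lambda=L\lambda=0$ for large $j$, contradicting independence. So the coefficients are bounded, and $g\in L\Gamma\subset\mathcal M(z^*)$. □

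In particular, SCQ holds at every feasible point when $F(z,\xi)=Az+b(\xi)$, however degenerate the constraints are. Our last two examples show the effect of the two thresholds in Definition 4.4.

*Example 5.2* Let $p\ge2$, let $k>l\ge1$ be integers, and put $\nu=k/l$. For $\theta=(\theta_1,\theta')\in\mathbb R\times\mathbb R^{p-1}$, define

$$
\phi(\theta)=\|\theta'\|^{2l}-\theta_1^{2k},\qquad K=\{\phi<0\}.
$$

Then $r^{-1}K=\{u:\|u'\|<r^{\nu-1}|u_1|^\nu\}$. Its volume in a ball centered on the first axis has exact order $r^{(\nu-1)(p-1)}$, and it eventually misses a small ball around any other point. So $T(K)$ is the first axis if $(\nu-1)(p-1)\le2$, and is empty otherwise. Hence

$$
K\text{ is thick}\iff p\le3\ \text{ and }\ (\nu-1)(p-1)\le2. \tag{14}
$$

Let $\xi=\theta$ be standard normal in $\mathbb R^p$. Take $x\in\mathbb R$, $y=(v,t)\in Y=\mathbb R^p\times\mathbb R_+$, $C=[-1,1]\times\mathbb R^{p+1}$, and

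$$
F(z,\xi)=(v-\xi,\ x^2+\phi(v)).
$$

The sampled constraints are $v=\bar\theta_N$ and $0\le t\perp x^2+\phi(v)\ge0$. W.p.1 they have solutions tending to the origin. There $\mathcal M(0)=\{0\}\times\mathbb R^{p+1}$, and NNAMCQ fails with $\eta=(0,\dots,0,1)$, $\zeta=0$, $a=0$.

For $|x|<1$, an element of $\mathcal M_{F_\theta}(z)$ has first component $2x\eta_{p+1}$, and $\eta_{p+1}=0$ unless $x^2+\phi(\theta)=0$. If $\theta\notin K$, this component vanishes, so $\mathcal M_{F_\theta}(z)\subset\mathcal M(0)$. If $\theta\in K$ is small, then

$$
(-1,0,0)\in\mathcal M_{F_\theta}(z_\theta),\qquad z_\theta=(\sqrt{-\phi(\theta)},\theta,0).
$$

Thus (7) always fails at the origin, whereas by Theorem 4.7(i), SCQ holds there exactly when $K$ is thin.

For the objective $f=x$, the points $z_\theta$ are local minimizers of the sampled problem, and the origin is not stationary for (1). Take $\nu=3/2$. For $p=2,3$, these minimizers cluster at the origin w.p.1. For $p\ge4$, w.p.1 they occur for only finitely many $N$. The latter holds even for $p=4,5$, where Lemma 2.2(ii) gives $\sum_NP(\bar\theta_N\in K)=\infty$.

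*Example 5.3* Theorem 4.7 gives new information under NNAMCQ as well. With $\phi$ and $\xi$ as above, take $Y=\mathbb R^p$, $C=\mathbb R^{1+p}$, $F=y-\xi$ and $f=x^3/3+x\phi(y)$. NNAMCQ holds at every feasible point, and

$$
\mathcal S(\theta)=\{(x,\theta):x^2=-\phi(\theta)\}.
$$

The origin is the only stationary point of (1), so a consistency theorem can say only that $\mathcal S^+\subset\{0\}$. Since $\{\phi=0\}$ has volume zero, Theorem 4.7(ii) shows that $\mathcal S^+=\{0\}$ when the two conditions in (14) hold, and that $\mathcal S^+=\emptyset$ otherwise.

## Appendix

### Proof of Lemma 2.1

A member of a tame family of subsets of $\mathbb R$ consists of boundedly many points and intervals, whose endpoints are tame functions of the parameter. Its length is therefore tame. Tameness of $w$ follows by induction on $j$.

Both inequalities in (3) are clear for $j=1$. For $j>1$, the first follows by induction from Markov's inequality and Fubini's theorem. For the second,

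$$
\int w(A_s)^\gamma\,ds\le\int_0^\infty\gamma t^{\gamma-1}\min\{2R,w(A)/t\}\,dt=\frac{(2R)^{1-\gamma}w(A)^\gamma}{1-\gamma}.
$$

Now integrate the induction hypothesis $\operatorname{vol}A_s\le c_{j-1,\gamma}R^{(j-1)(1-\gamma)}w(A_s)^\gamma$ over $s$. □

### Proof of Lemma 2.2

We use the standard splitting of a spread-out law. Some convolution power dominates a nonzero measure with a bounded density. The convolution of that density with itself is continuous and nonzero. Hence, for some $l$ and $\kappa\in(0,1)$, the law of $S_l$ is a mixture that gives weight $\kappa$ to the uniform law on a translate of a cube $[-b,b]^p$.

Splitting $S_N$ into blocks of length $l$ shows that it has the law of $X_J+R$, where:

- $X_j$ is the sum of the first $j$ terms of an iid sequence uniform on $[-b,b]^p$;
- $J$ is binomial with parameters $\lfloor N/l\rfloor$ and $\kappa$;
- the sequence $\{X_j\}$ is independent of $(J,R)$.

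By Hoeffding's inequality, $P(J<\kappa N/(2l))\lesssim e^{-cN}$. The coordinates of $X_j$ are independent, with a common density $\rho_j$. The local limit theorem for bounded densities [6, Section XV.5] states that $\sqrt j\,\rho_j(\sqrt j\,\cdot)$ converges uniformly to a normal density. Thus $\rho_j\lesssim j^{-1/2}$ everywhere. Also, for each fixed $L$ and large $j$, $\rho_j\gtrsim j^{-1/2}$ on $[-L\sqrt j,L\sqrt j]$.

Part (i). Condition on $J$, $R$ and the first $p-k$ coordinates of $X_J$. If $J\ge\kappa N/(2l)$, the remaining coordinates have joint density $\lesssim N^{-k/2}$. On the complementary event, use $h\le1$.

Part (ii). We have $\mathbb E\|R\|^2\le2\mathbb E\|S_N\|^2+2\mathbb E\|X_J\|^2\lesssim N$. For a suitable constant $L'$ and all large $N$, the event

$$
\{J\ge\kappa N/(2l),\ \|R\|\le L'\sqrt N\}
$$

therefore has probability at least $1/2$. On this event, the conditional density of $X_J+R$ given $(J,R)$ is $\gtrsim N^{-p/2}$ throughout $\sqrt N\,O$. Integration gives the claim. □
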